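# SHORT CONVERGENCE PROOFS FOR TWO SELF-ADAPTIVE ALGORITHMS FOR THE SPLIT EQUALITY COMMON FIXED-POINT PROBLEM OF FIRMLY QUASI-NONEXPANSIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the weak and strong convergence theorems of Zhao, Li and Zong for the split equality common fixed-point problem in Hilbert spaces. As in their work, the problem is consistent, the operators are firmly quasi-nonexpansive with residuals demiclosed at the origin, the relaxation parameters stay in a compact subset of $(0,2)$, and the viscosity weights tend to zero and have infinite sum. Each theorem follows from a common one-step estimate and one further inequality. The strong convergence proof needs no preliminary bound on the iterates and no lemma on real sequences, and it allows all contraction constants below $1$. The variational inequality for the strong limit must be read in the product space: an example shows that its coordinatewise reading is false.

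**Keywords.** Split equality common fixed-point problem; Self-adaptive step-size; Firmly quasi-nonexpansive operators; Weak convergence; Viscosity approximation.

## 1. INTRODUCTION

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and operators $U:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(U)$ and $F(T)$. Moudafi's split equality common fixed-point problem (SECFP) [1] asks for

$$x\in F(U),\quad y\in F(T)\quad\text{with}\quad Ax=By. \tag{1.1}$$

When $U$ and $T$ are projections onto closed convex sets, it is called the split equality problem (SEP). When $H_2=H_3$ and $B=I$, it is the split common fixed-point problem of Censor and Segal [2], for which Wang [3] gave a method that does not use the norm of $A$.

Zhao, Li and Zong [4] carried Wang's method over to (1.1). Their iteration is

$$\begin{cases}
u_n=x_n-Ux_n+A^*(Ax_n-By_n), & x_{n+1}=x_n-\tau_nu_n,\\
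v_n=y_n-Ty_n-B^*(Ax_n-By_n), & y_{n+1}=y_n-\tau_nv_n,
\end{cases}\tag{1.2}$$

with

$$\tau_n=\gamma_n\frac{\|x_n-Ux_n\|^2+\|y_n-Ty_n\|^2+\|Ax_n-By_n\|^2}{\|u_n\|^2+\|v_n\|^2}.\tag{1.3}$$

Under assumptions (A1)–(A3) of Section 3, they obtained weak convergence of (1.2) [4, Theorem 3.5] and, for vanishing nonsummable weights, strong convergence of a viscosity variant [4, Theorem 4.2]. The first proof quotes a three-part result on Fejér-monotone sequences [5]. The second bounds the iterates, derives two recursions and quotes a lemma of He and Yang [6].

Shorter routes can be assembled from the literature. Xu and Cegielski [7] treat the SEP by Landweber operators in a product space. In a suitable product space, (1.2) is a relaxation of Cegielski's extrapolated Landweber-type operator [8, Theorem 8]. Viscosity theorems for quasi-nonexpansive operators are due to Maingé [9] and to Aoyama and Kohsaka [10], among others. Quoting them, however, only moves the work elsewhere.

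That work is usually done in one of two ways. The first goes back to Maingé [11] and examines the indices at which the error increases; a recent variant is [12, Lemma 3.1]. The second absorbs the descent term, divided by the viscosity weight, into the perturbation in Xu's lemma [13]. We recall this device from work on split problems such as [14]. Its most concise form known to us is in Sulaver [15, Lemmas 2.1 and 2.2, Theorem 3.1]. Even when specialized to the present setting, that argument has four stages: a bound on the whole sequence, a separate recursion for the squared error, a lemma on real sequences, and an estimate of an upper limit along subsequences.

Our purpose is to prove both theorems of [4] with less. For strong convergence, we show directly that the distance $e_n$ to the expected limit satisfies

$$e_{n+1}\le\max\{\varepsilon,(1-\theta\alpha_n)e_n\}\quad\text{for all large } n,$$

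where $\varepsilon>0$ is arbitrary, $\theta>0$ is fixed and the $\alpha_n$ are the viscosity weights. If this failed infinitely often, a single inequality would give boundedness, vanishing residuals and a contradiction along the failing indices. The idea of looking at unfavourable indices is taken from the works above. Our contribution is the choice of test, which makes the global bound, the second recursion and the sequence lemma unnecessary.

For weak convergence the gain is more modest. One inequality, based on the classical asymptotic-centre identity (see [16, Fact 3.3]), replaces all three parts of the quoted result on Fejér-monotone sequences.

Section 2 lists the textbook facts that we use. Sections 3 and 4 contain the weak and the strong convergence theorem. Section 5 shows by examples how the statement of [4, Theorem 4.2] has to be read.

## 2. PRELIMINARIES

In this section $H$ is a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

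**Definition 2.1.** An operator $S:H\to H$ with $F(S)\ne\emptyset$ is *firmly quasi-nonexpansive* if

$$\langle x-Sx,\,x-q\rangle\ge\|x-Sx\|^2\qquad(x\in H,\ q\in F(S)).$$

**Definition 2.2.** The operator $I-S$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Definition 2.3.** For $\rho\in[0,1)$, an operator $f:H\to H$ is a *$\rho$-contraction* if $\|f(x)-f(y)\|\le\rho\|x-y\|$ for all $x,y\in H$.

**Lemma 2.4** (see [17]).

(i) *Let $C\subseteq H$ be nonempty, closed and convex. Each $z\in H$ has a unique nearest point $P_Cz$ in $C$, and $P_C$ is $1$-Lipschitz. A point $p\in C$ equals $P_Cz$ if and only if $\langle z-p,q-p\rangle\le0$ for all $q\in C$.*

(ii) *A bounded sequence in $H$ has a weakly convergent subsequence. If all such subsequences have the same limit, the whole sequence converges weakly to it.*

(iii) *A contraction of $H$ has exactly one fixed point.*

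No other outside result is used in the proofs.

## 3. THE WEAK CONVERGENCE THEOREM

From now on $H=H_1\times H_2$, products carry the sum of the inner products of their factors, and $\Gamma\subseteq H$ is the solution set of (1.1). We work under the hypotheses of [4]:

(A1) $\Gamma\neq\emptyset$.

(A2) $U$ and $T$ are firmly quasi-nonexpansive, and $I-U$ and $I-T$ are demiclosed at the origin.

(A3) $\gamma_n\in(0,2)$ and $0<\liminf\gamma_n\le\limsup\gamma_n<2$. Equivalently, there is $\sigma>0$ with $\sigma\le\gamma_n\le2-\sigma$ for all $n$.

Define $K,R:H\to H_1\times H_2\times H_3$ and $g:H\to H$ by

$$K(x,y)=(x,\,y,\,Ax-By),\qquad R(x,y)=(x-Ux,\,y-Ty,\,Ax-By),\qquad g=K^*R.$$

Then $\Gamma=\{z:Rz=0\}$. The operator $K$ is bounded and linear, with $K^*(\xi,\eta,\zeta)=(\xi+A^*\zeta,\ \eta-B^*\zeta)$. Hence $g(x_n,y_n)=(u_n,v_n)$, and (1.2)–(1.3) take the following form.

**Algorithm 3.1.** Start from any $z_0\in H$. Given $z_n=(x_n,y_n)$, put

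$$\tau_n=\gamma_n\frac{\|Rz_n\|^2}{\|g(z_n)\|^2},\qquad w_n=z_n-\tau_n\,g(z_n),\tag{3.1}$$

with $\tau_n=0$ if $g(z_n)=0$. Set $z_{n+1}=w_n$.

**Remark 3.2.** The algorithms of [4] stop when $g(z_n)=0$, in which case $z_n\in\Gamma$ by the next lemma. We let them continue. This changes no run that does not stop.

The next two lemmas are in substance a case of [8, Theorem 8], for the linear operator $K$ and the operator $U\times T\times0$. We prove them directly.

**Lemma 3.3.** *Assume (A1) and (A2). For all $z\in H$ and $p\in\Gamma$,*

$$\langle g(z),z-p\rangle\ge\|Rz\|^2.\tag{3.2}$$

*Consequently, $g(z)=0$ implies $Rz=0$, and $\Gamma$ is closed and convex.*

*Proof.* Write $z=(x,y)$ and $p=(x^*,y^*)$. Since $Ax^*=By^*$,

$$\langle Rz,K(z-p)\rangle=\langle x-Ux,x-x^*\rangle+\langle y-Ty,y-y^*\rangle+\|Ax-By\|^2\ge\|Rz\|^2,$$

which is (3.2). Conversely, if a point $p\in H$ satisfies (3.2) for every $z$, then the choice $z=p$ gives $Rp=0$. So $\Gamma$ is the intersection, over $z\in H$, of the closed convex sets of points $p$ satisfying (3.2). □

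**Lemma 3.4.** *Assume (A1)–(A3). Let $\{z_n\}$ be any sequence in $H$, let $w_n$ be given by (3.1), let $p\in\Gamma$, and put*

$$d_n=\|z_n-p\|-\|w_n-p\|.$$

*Then $d_n\ge0$. If, along an infinite set $N$ of indices, $z_n$ is bounded and $d_n\to0$, then $w_n-z_n\to0$ along $N$, and every weak cluster point of $\{z_n\}_{n\in N}$ lies in $\Gamma$.*

*Proof.* Put $t_n=\tau_n\|Rz_n\|^2$. We have $\tau_n\|g(z_n)\|^2=\gamma_n\|Rz_n\|^2$, which by Lemma 3.3 also holds when $g(z_n)=0$. Together with $\|g(z_n)\|\le\|K\|\|Rz_n\|$, this gives

$$\|w_n-z_n\|^2=\gamma_nt_n,\qquad \sigma\|Rz_n\|^2\le\|K\|^2t_n.\tag{3.3}$$

Expanding the square and using (3.2), we get

$$\|w_n-p\|^2\le\|z_n-p\|^2-2t_n+\gamma_nt_n\le\|z_n-p\|^2-\sigma t_n.$$

Thus $d_n\ge0$ and $\sigma t_n\le2\|z_n-p\|\,d_n$.

Along $N$ it follows that $t_n\to0$, so $w_n-z_n\to0$ and $Rz_n\to0$ by (3.3). If $(\bar x,\bar y)$ is a weak cluster point along $N$, then $U\bar x=\bar x$ and $T\bar y=\bar y$ by demiclosedness. Also $A\bar x=B\bar y$, because bounded linear operators preserve weak convergence. □

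**Theorem 3.5.** *Under (A1)–(A3), the sequence $\{z_n\}$ of Algorithm 3.1 converges weakly to a point $q\in\Gamma$, and $P_\Gamma z_n\to q$.*

*Proof.* By Lemma 3.4, $\|z_n-p\|$ is nonincreasing for each $p\in\Gamma$. So $\{z_n\}$ is bounded and $d_n\to0$. Let $q$ be any weak cluster point, say $z_{n_k}\rightharpoonup q$. The same lemma gives $q\in\Gamma$, so $\ell=\lim_n\|z_n-q\|$ exists.

For $n\ge m$ we have $\|z_n-P_\Gamma z_m\|\le\|z_m-P_\Gamma z_m\|\le\|z_m-q\|$, and hence

$$\|z_n-q\|^2+2\langle z_n-q,\,q-P_\Gamma z_m\rangle+\|q-P_\Gamma z_m\|^2\le\|z_m-q\|^2.$$

Letting $n=n_k\to\infty$ yields

$$\|q-P_\Gamma z_m\|^2\le\|z_m-q\|^2-\ell^2.\tag{3.4}$$

The right side tends to $0$ as $m\to\infty$, so $P_\Gamma z_m\to q$. This determines the weak cluster point $q$ uniquely, and therefore $z_n\rightharpoonup q$. □

The SEP is a special case. The projection onto a nonempty closed convex set $C$ is firmly quasi-nonexpansive by Lemma 2.4(i). If $x_n\rightharpoonup x$ and $x_n-P_Cx_n\to0$, then $P_Cx_n\rightharpoonup x$. Passing to the limit in $\langle x-P_Cx,P_Cx_n-P_Cx\rangle\le0$ gives $x=P_Cx$. Thus projections satisfy (A2).

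**Corollary 3.6.** *Let $U=P_C$ and $T=P_Q$ for nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. Under (A1) and (A3), Algorithm 3.1 converges weakly to the solution $\lim_nP_\Gamma z_n$ of the SEP.*

## 4. THE STRONG CONVERGENCE THEOREM

The second algorithm of [4] combines (3.1) with Moudafi's viscosity method [18]. In [4] the contraction constants are required to be below $1/\sqrt2$. As is usual for viscosity methods, any constants below $1$ will do.

**Algorithm 4.1.** Let $f_i:H_i\to H_i$ be $\rho_i$-contractions $(i=1,2)$, put $f(x,y)=(f_1(x),f_2(y))$, and let $\alpha_n\in[0,1]$. Start from any $z_0\in H$. Given $z_n$, compute $w_n$ by (3.1) and set

$$z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)w_n.$$

**Theorem 4.2.** *Assume (A1)–(A3), $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{z_n\}$ of Algorithm 4.1 converges strongly to the unique point $p=(x^*,y^*)\in\Gamma$ such that*

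$$\langle(I-f_1)x^*,x-x^*\rangle+\langle(I-f_2)y^*,y-y^*\rangle\ge0\qquad\text{for all }(x,y)\in\Gamma.\tag{4.1}$$

*In particular, if some $(x^*,y^*)\in\Gamma$ makes each of the two summands nonnegative on all of $\Gamma$, then that point is the limit.*

*Proof.* The operator $f$ is a $\rho$-contraction with $\rho=\max\{\rho_1,\rho_2\}$. By Lemma 2.4(i), (4.1) says that $p$ is a fixed point of the contraction $P_\Gamma f$. So $p$ exists and is unique. Put

$$a=f(p)-p,\qquad \theta=\tfrac12(1-\rho),\qquad e_n=\|z_n-p\|,$$

and let $d_n\geq0$ be as in Lemma 3.4. Then (4.1) reads $\langle a,q-p\rangle\le0$ for all $q\in\Gamma$.

Take the inner product of

$$z_{n+1}-p=\alpha_n\big(f(z_n)-f(p)\big)+(1-\alpha_n)(w_n-p)+\alpha_na$$

with $z_{n+1}-p$, and apply the Cauchy–Schwarz inequality to the first two terms. Since $\|f(z_n)-f(p)\|\le\rho e_n$ and $\|w_n-p\|=e_n-d_n$, we obtain

$$e_{n+1}^2\le\big[(1-2\theta\alpha_n)e_n-(1-\alpha_n)d_n\big]e_{n+1}+\alpha_n\langle a,z_{n+1}-p\rangle.\tag{4.2}$$

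Fix $\varepsilon>0$. We claim that

$$e_{n+1}\le\max\{\varepsilon,\ (1-\theta\alpha_n)e_n\}\qquad\text{for all large }n.\tag{4.3}$$

Suppose that the inequality fails on an infinite set $N$. Note that $1-\theta\alpha_n\ge\frac12$. So for $n\in N$ we have $e_{n+1}>\varepsilon$, $e_n<2e_{n+1}$ and

$$(1-2\theta\alpha_n)e_n\le(1-\theta\alpha_n)^2e_n<(1-\theta\alpha_n)e_{n+1}.$$

Substituting this into (4.2) gives

$$\theta\alpha_ne_{n+1}^2+(1-\alpha_n)d_ne_{n+1}<\alpha_n\langle a,z_{n+1}-p\rangle\le\alpha_n\|a\|e_{n+1}\qquad(n\in N).\tag{4.4}$$

Both terms on the left are nonnegative, so $\alpha_n>0$. Keeping one term at a time, we read off

$$e_{n+1}<\frac{\|a\|}{\theta},\qquad(1-\alpha_n)d_n<\alpha_n\|a\|,\qquad\theta\varepsilon^2<\langle a,z_{n+1}-p\rangle\qquad(n\in N).$$

Along $N$, the first inequality and $e_n<2e_{n+1}$ show that $z_n$ is bounded, and hence so are $w_n$ and $f(z_n)$. The second shows that $d_n\to0$. By Lemma 3.4, $w_n\rightharpoonup q$ for some $q\in\Gamma$ along an infinite subset of $N$. Along this subset,

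$$z_{n+1}=w_n+\alpha_n\big(f(z_n)-w_n\big)\rightharpoonup q.$$

The third inequality now gives $\theta\varepsilon^2\le\langle a,q-p\rangle\le0$. This contradiction proves (4.3).

If the inequality in (4.3) holds for all $n\ge m$, then by induction

$$e_n\le\max\Big\{\varepsilon,\ e_m\prod_{j=m}^{n-1}(1-\theta\alpha_j)\Big\}\qquad(n\ge m).$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. So $e_n\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $z_n\to p$.

Finally, a point of $\Gamma$ that makes both summands in (4.1) nonnegative on $\Gamma$ satisfies (4.1), and so equals $p$. □

**Corollary 4.3.** *Let $U=P_C$ and $T=P_Q$ as in Corollary 3.6. Assume (A1), (A3), $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then Algorithm 4.1 converges strongly to the unique solution of the SEP that satisfies (4.1).*

## 5. EXAMPLES

In [4, (4.4)] the condition on the strong limit is displayed as the pair

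$$\langle(I-f_1)x^*,x-x^*\rangle\ge0,\qquad\langle(I-f_2)y^*,y-y^*\rangle\ge0,\qquad(x,y)\in\Gamma.\tag{5.1}$$

The first example shows that the two inequalities cannot be required separately.

**Example 5.1.** Let $H_1=H_2=H_3=\mathbb R$ and $A=B=U=T=I$, so that $\Gamma=\{(t,t):t\in\mathbb R\}$. Let $f_1\equiv0$ and $f_2\equiv1$. The first inequality in (5.1) forces $x^*=0$, and the second forces $y^*=1$. Hence no point of $\Gamma$ satisfies both.

Take $\gamma_n=1$, $\alpha_n=1/(n+2)$ and $z_0=(0,1)$. Whenever $x_n\ne y_n$ and $x_n+y_n=1$, formula (3.1) gives $\tau_n=\frac12$ and $w_n=(\frac12,\frac12)$. By induction,

$$z_{n+1}=\Big(\frac{1-\alpha_n}{2},\ \frac{1+\alpha_n}{2}\Big).$$

All hypotheses of [4, Theorem 4.2] hold, and its stopping test is never met. The limit $(\frac12,\frac12)$ satisfies (4.1) but not (5.1).

**Example 5.2.** With the same data and $z_0=(0,0)$, the viscosity algorithm of [4] stops at once, at a solution of (1.1) that does not satisfy (4.1). So the description of the limit in [4, Theorem 4.2] applies only to runs that do not stop. With the convention of Remark 3.2, this run also converges to $(\frac12,\frac12)$, by Theorem 4.2.

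**Remark 5.3.** The proof in [4] takes a solution of (5.1) as given and uses only the sum of the two inequalities. Theorem 4.2 yields the conclusion printed there whenever (5.1) is solvable, and the product-space conclusion in every case. It therefore contains everything that is valid in the original statement.
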